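# Determinism, minimality, and the price of not knowing the causal structure

Claude

*Autonomous unpublished manuscript*

**Abstract** In the presence of deterministic relationships, a minimal Markov substructure of the true causal structure can calculate every effect of intervention that the true structure can, but it may also calculate others, wrongly. Zhang and Spirtes asked for a criterion that separates the two cases. We determine how close one can come for $n+1$ binary variables in a known causal order, with no hidden common causes, when the exact outcome of each intervention is revealed after it is asked about. An error is a wrong answer, or a refusal where the true structure could have calculated the answer. The least achievable worst-case number of errors is $\Theta(2^{\alpha n}n^{-\beta})$, for explicit constants with $2^\alpha\approx1.368$ and $\beta\approx0.067$. For interventions that fix all the candidate causes of one variable, we also determine the exponential trade-off between the two kinds of error. For these interventions, a reasoner who settles on one structure fitting the data before hearing each question makes $\Omega(2^n)$ errors in the worst case.

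**Keywords** Causal Bayesian network · Causal minimality · Determinism · Intervention · Positivity · Lower bound

## 1 Introduction

A causal structure earns its keep by telling us what would happen under interventions. This suggests that a false structure may be acceptable if it does the same work as the true one. Zhang and Spirtes (2011) used this thought to defend the causal minimality condition, according to which the actual distribution is not Markov to any proper subgraph of the true causal graph. The condition often fails when some mechanisms are deterministic. They showed, however, that a Markov subgraph of the true graph correctly calculates every post-intervention probability that the true graph can calculate from the actual distribution (their Theorem 2).

The trouble is that the subgraph may *overshoot*: it may return a wrong number where the true graph returns none. Their Corollary 3 guards against this by confining calculation to settings that actually have positive probability. In their footnote 13 they ask for more powerful criteria, ideally one that says exactly which quantities the unknown true structure can calculate. They leave open whether there is such a criterion.

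A small example, given in Sect. 2, shows that there is not. But this is a weak answer, for a criterion that erred a few times and learned from its errors would serve their pragmatic purpose nearly as well. We therefore let the criterion face a sequence of questions, tell it the true answer after each, and count its wrong answers and its needless refusals. Our results concern the worst case over all mechanisms and sequences, for $n+1$ binary variables in a known causal order and without hidden common causes. We make two points.

First, every criterion makes exponentially many errors, and the optimal number can be found to within a constant factor. It grows roughly as $1.368^n$. For interventions that fix the first $n$ variables, we also find how one kind of error trades against the other. In particular, a criterion that loses none of the power of the true structure must give roughly $1.709^n$ wrong answers, and this rate is attainable.

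Second, for these same interventions, the optimum is attained by a criterion whose every answer comes from a minimal structure fitting the data. But the structure has to be chosen in light of the question. A reasoner who first infers a structure and then decides whether to use it errs on a constant fraction of all $2^n$ questions, even if the structure is inferred afresh after every outcome.

Recent work on identification without positivity takes the causal graph as given (Chen and Darwiche 2024; Hwang et al. 2024). Khanzadeh et al. (2026) certify predictions by choosing experiments, with the parent sets given. Our subject is the cost of not having the graph, and the closest techniques come from learning theory.[1] We adapt a weighting rule of Chase and Mehalel (2024) for the "apple tasting" problem of Helmbold et al. (2000). Like them, we use an adversary that attacks one hypothesis at a time. Their rule, applied directly to the $2^n$ possible parent sets, gives $O(\sqrt n\,2^{n/2})$ errors, or roughly $1.414^n$. Their lower bounds do not transfer, because they use hypotheses whose predictions can be prescribed freely. Parent sets all draw on the same data, so an outcome that refutes one tends to refute many. Our main task is to find how many can be refuted separately.

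> [1] Prediction with a right of refusal is studied by Li et al. (2011), applied to unknown parent sets by Diuk et al. (2009), and combined with a budget of mistakes by Sayedi et al. (2010). These authors count all refusals, including those that knowledge of the structure would not avoid. Gangrade et al. (2021) measure refusals against a competitor that may itself refuse.

## 2 A proof of the lower bound

Let $X_1,\dots,X_n,Y$ be variables with values 0 and 1, listed in a known causal order. A *system* assigns each variable a *mechanism*, which gives the probability that the variable equals 1 for every setting of the earlier variables. The actual distribution $P$ is the product of the mechanisms. An intervention $\mathbf S:=\mathbf s$ replaces the mechanisms for $\mathbf S$ by constants and keeps the rest (Spirtes et al. 1993; Pearl 2000). The parents of a variable in the *true structure* are the variables on which its mechanism really depends, as the interventionist interpretation of direct cause requires. A *minimal substructure* is a subgraph of the true structure that is Markov to $P$ and has no proper subgraph that is.

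Except in Corollary 7, a *question* is a point $x\in\{0,1\}^n$, and its true answer, or *outcome*, is

$$f(x)=P_{\mathbf X:=x}(Y=1).$$

Let $A^*\subseteq\{1,\dots,n\}$ index the parents of $Y$, and let $Z$ be the set of $x$ with $P(\mathbf X=x)>0$. The actual distribution reveals $f$ on $Z$. The *record* at a given time consists of $Z$ and the questions already asked, together with their outcomes.

A set $A\subseteq\{1,\dots,n\}$ *fits* if any two recorded points that agree on $A$ have the same outcome. It *covers* $x$ if some recorded point $z$ agrees with $x$ on $A$. If it does both, it *calculates* the value $f(z)$ for $x$. At the outset these are familiar notions. A set fits just in case $Y$ is independent of the other variables given $\mathbf X_A$. It covers $x$ just in case $P(Y=1\mid\mathbf X_A=x_A)$ is defined, and that is then the value it calculates.

Three facts will be used repeatedly.

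- (F1) The set $A^*$ always fits, and whatever it calculates is right. A set that calculates a wrong value for $x$ ceases to fit when $x$ is recorded. A set that has ceased to fit never fits again.
- (F2) If $A$ calculates a value for $x$, every fitting subset of $A$ calculates the same value, by way of the same recorded point. This is the present form of Zhang and Spirtes's Theorem 2.
- (F3) A set $A$ fails to cover at most $2^{|A|}$ questions at the time they are asked, since each such question puts a new setting of $\mathbf X_A$ on the record.

We now say what is to be counted.

> **Criteria and their errors**: A *criterion* is a rule, possibly randomized, that is given $P$, a minimal substructure, the earlier questions and outcomes, and a new question $x$. It either answers with a number or refuses, after which $f(x)$ is revealed. An *overshoot* is a wrong answer. A *needless refusal* is a refusal of a question that $A^*$ covers. An *error* is either of these.

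This definition is generous to the criterion. It may use any amount of computation, it need not take its answers from a graph, and it is not penalized for lucky guesses. Let $E(n)$ be the infimum, over criteria, of the worst-case expected number of errors. The worst case ranges over systems, their minimal substructures, and finite sequences of questions.

If $P$ is strictly positive, every question is already on the record and no error need occur. Otherwise errors can be unavoidable. In Zhang and Spirtes's example, $X_1$ is a fair coin, $X_2$ copies $X_1$, and $f(x)$ is $0.8$ if $x_1=x_2=1$ and $0.2$ otherwise. Compare the system in which $f(x)$ is $0.8$ if $x_1=1$ and $0.2$ otherwise. The two have the same actual distribution, and both have the minimal substructure $X_2\leftarrow X_1\to Y$. Yet the true structure can calculate $f(1,0)$ only in the second. So no criterion can tell exactly what the true structure can calculate.

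To force many errors, we need many candidate parent sets, each with a large stock of questions that it covers. We must also be able to refute one candidate with one of its questions while leaving the others intact. The following lemma provides this, by a random choice of linear codes in the tradition of Varshamov (1957). For $1\le d\le n$ we write throughout

$$N=\binom nd,\qquad B=\sum_{i=0}^d\binom ni .$$

We regard $\{0,1\}^n$ as a vector space over the two-element field, and write $1_D$ for the indicator vector of a set $D$.

**Lemma 1** *Suppose $d\ge1$ and $2^{n-d}\ge128B$. There are a linear subspace $Z\subseteq\{0,1\}^n$, a family $\mathcal D$ of at least $N/4$ subsets of $\{1,\dots,n\}$ of size $d$, and sets $T_D\subseteq\{0,1\}^n$ for $D\in\mathcal D$, each with more than $2^{n-d}/(32B)$ points, such that:*

*(a) every point of $T_D$ agrees outside $D$ with a point of $Z$;*

*(b) the sets $T_D$ are disjoint from one another and from $Z$;*

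*(c) if $D,D'\in\mathcal D$ are distinct and $x\in T_{D'}$, then no other point of $Z\cup\bigcup_{C\in\mathcal D}T_C$ agrees with $x$ outside $D$.*

*Proof* Choose the integer $r$ with $4B\le2^r<8B$. Then $2^{r+4}<128B\le2^{n-d}$, so $r+d+4\le n$. Choose linear maps

$$h:\{0,1\}^n\to\{0,1\}^r,\qquad g:\{0,1\}^n\to\{0,1\}^{d+2}$$

independently and uniformly at random. Call a set $D$ of size $d$ *good* if

1. $h(e)\ne h(1_D)$ for every $e\ne1_D$ with at most $d$ nonzero coordinates;
2. $g(e)\ne0$ for every nonzero $e$ that vanishes outside $D$;
3. the map $x\mapsto(h(x),g(x))$ is onto.

A random linear map sends each nonzero vector to a uniformly distributed one. So the first condition fails with probability at most $B2^{-r}\le1/4$, and the second with probability at most $2^d2^{-d-2}=1/4$. The third fails only if some nonempty set of the $r+d+2$ rows of the combined matrix sums to zero. This has probability at most $2^{r+d+2-n}\le1/4$. Hence each $D$ is good with probability at least $1/4$, and some choice of $h$ and $g$ makes at least $N/4$ sets good.

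Fix such a choice, let $\mathcal D$ be the family of good sets, and put

$$Z=\{x:h(x)=0\},\qquad T_D=\{x:h(x)=h(1_D),\ g(x)=0\}.$$

By the third condition, $|T_D|=2^{n-r-d-2}>2^{n-d}/(32B)$. If $x\in T_D$ then $x+1_D\in Z$, which gives (a). The first condition, applied to $e=0$ and $e=1_{D'}$, gives (b).

For (c), any other point that agrees with $x$ outside $D$ has the form $x+e$, where $e$ is nonzero and vanishes outside $D$. If $x+e$ lies in some $T_C$, then $g(e)=0$, contrary to the second condition for $D$. If $x+e\in Z$, then $h(e)=h(x)=h(1_{D'})$, so $e=1_{D'}$ by the first condition for $D'$. Then $D'\subseteq D$, which is impossible for distinct sets of the same size. □

**Theorem 2** *Suppose $d\ge1$ and $2^{n-d}\ge128B$. For every criterion there are a system and a sequence of questions on which, in expectation, the criterion makes either*

$$\text{at least }\frac N{16}\text{ overshoots}\qquad\text{or}\qquad\text{at least }\frac{2^{n-d}}{64B}\text{ needless refusals.}$$

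*The mechanism for $Y$ is deterministic, and each $X_i$ is a fair coin or a sum modulo 2 of earlier variables. The refusals counted concern quantities that the true structure can calculate from the actual distribution alone.*

*Proof* Take the objects of Lemma 1. Let $P$ make $\mathbf X$ uniform on $Z$ and $Y$ equal to 0. On a linear subspace, each coordinate is either a (possibly empty) sum of earlier coordinates, or uniform and independent of them. This gives mechanisms of the stated kind for the $X_i$. Fix these mechanisms and a minimal substructure for them, and add $Y$ with no parents. Every $f$ that vanishes on $Z$ yields a system with this actual distribution and this minimal substructure. So the criterion's initial information does not depend on which such $f$ we choose.

We construct the questions and their outcomes in phases, one for each $D\in\mathcal D$. In phase $D$ we ask the points of $T_D$ one by one. Given the questions and outcomes fixed so far, the criterion has a definite probability $p$ of answering the next question.

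- If $p<1/2$, we assign the outcome 0 and continue the phase.
- If $p\ge1/2$, we assign an outcome in $\{0,1\}$ on which the criterion overshoots with probability at least $1/4$, and go to the next phase. Such an outcome exists because every answer differs from 0 or from 1.

If some phase exhausts $T_D$ with $p<1/2$ throughout, we stop altogether. The construction does not depend on how the criterion's random choices turn out. By (b), the questions are distinct and lie outside $Z$, so every history constructed is that of some system.

Suppose first that every phase ends with a question for which $p\ge1/2$. Let $f$ be 1 on the questions assigned outcome 1, and 0 elsewhere. The expected number of overshoots is at least $|\mathcal D|/4\ge N/16$.

Suppose instead that we stop in phase $D$. Let $f(x)=1$ if $x$ agrees outside $D$ with a question assigned outcome 1, and let $f(x)=0$ otherwise. Every question assigned outcome 1 belongs to some $T_{D'}$ with $D'\ne D$. By (c), therefore, $f$ vanishes on $Z$ and reproduces all the assigned outcomes. Since $f$ does not depend on the coordinates in $D$, the set $A^*$ is disjoint from $D$. By (a), it covers every point of $T_D$ by way of $Z$ alone. Each of these points was refused with probability greater than $1/2$. So the expected number of needless refusals is at least $|T_D|/2>2^{n-d}/(64B)$. □

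In plain words, the criterion meets a long line of candidate structures, each of which keeps offering correct answers. If it never comes to trust a candidate, that candidate may be the truth. If it does come to trust it, the candidate may fail at just that moment, and the failure eliminates none of those still waiting.

## 3 Optimal use of minimal structures

The most cautious criterion answers only questions on the record, in the manner of Zhang and Spirtes's Corollary 3. It never overshoots, but if $Z$ is a single point and $f$ is constant, it can make $2^n-1$ needless refusals. How much better can one do?

The key is to treat large and small parent sets differently. There are few very large sets, so we can afford to trust each until it fails. Smaller sets are numerous, but by (F3) each of them soon covers almost every question that arises, so it cannot escape testing for long. We accordingly modify the rule of Chase and Mehalel (2024), letting both the initial weight of a set and its rate of growth depend on its size.

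**Lemma 3** *Let $L\ge1$ and $K\le n$ be integers, and let $0\le\lambda_k\le L$ for $0\le k\le K$. There is a deterministic criterion that, whenever $|A^*|\le K$, makes at most $L$ needless refusals and at most*

$$2\sum_{k=0}^K\binom nk e^{-\lambda_k}+4\sum_{k=0}^K\lambda_k\,\frac{2^k+L}{L}$$

*overshoots. Each of its answers is calculated by a minimal fitting set.*

*Proof* Give each fitting set $A$ of size $k\le K$ a counter $c(A)$, initially 0, and the weight

$$w(A)=\exp\bigl(-\lambda_k(1-c(A)/L)\bigr).$$

The *voters* on a question are those of these sets that cover it. If the voters' total weight is at least 1, answer with a calculated value that has the greatest weight behind it. Otherwise refuse, and add 1 to the counter of every voter. Discard a set when it ceases to fit. By (F2), each answer is also calculated by a minimal fitting subset of some voter.

A set whose counter has reached $L$ has weight 1, so no question on which it votes is refused. Thus no counter exceeds $L$. By (F1), $A^*$ is never discarded, and its counter is the number of needless refusals. This proves the first bound.

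For the second, we bound the total weight ever created. The initial weight is at most $\sum_k\binom nk e^{-\lambda_k}$. At a refusal, the voters of size $k$ have total weight less than 1, and each of their weights is multiplied by $e^{\lambda_k/L}\le1+2\lambda_k/L$. So together they gain at most $2\lambda_k/L$.

Suppose a set of size $k$ votes at the $t$-th refusal. It has fitted all along. Of the first $t$ refused questions it covered at most $L$, since each raised its counter, and by (F3) it failed to cover at most $2^k$. Hence $t\le2^k+L$. The total gain of the sets of size $k$ is therefore at most $2\lambda_k(2^k+L)/L$.

At an overshoot, the voters that calculated the right value carry at most half the voters' weight, since another value had at least as much behind it. The other voters are discarded, so weight at least $1/2$ is removed. The number of overshoots is thus at most twice the total weight created. □

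The minimal sets here are minimal among those that fit the record. The criterion need not know whether they are subsets of $A^*$.

**Theorem 4** *Let $1\le d\le n$ and $\lambda=\ln(2n/d)$.*

*(a) For every integer $L\ge n\lambda$, some deterministic criterion makes at most $L$ needless refusals and at most $4B+8\lambda2^{n-d}/L+2\lambda n^2$ overshoots.*

*(b) Some deterministic criterion makes no needless refusals and at most $B+2^{n-d}+n$ overshoots.*

*In both cases each answer is calculated by a minimal fitting set.*

*Proof* (a) Apply Lemma 3 with $K=n$. Put $\lambda_k=0$ for $k\ge n-d$, and $\lambda_k=j\lambda$ for $k=n-d-j$, where $1\le j\le n-d$. Since $\binom n{d+j}\le N(n/d)^j$,

$$\sum_k\binom nk e^{-\lambda_k}\le B+N\sum_{j\ge1}2^{-j}\le2B .$$

Moreover,

$$\sum_k\lambda_k\frac{2^k+L}L\le\frac{\lambda2^{n-d}}L\sum_{j\ge1}j2^{-j}+\lambda\sum_{j=1}^{n-1}j\le\frac{2\lambda2^{n-d}}L+\frac{\lambda n^2}2 .$$

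The bound follows.

(b) We use a halving argument (Littlestone 1988) for predictors that may stay silent (cf. Freund et al. 1997). Give each fitting set weight 1. Answer whenever some fitting set covers the question, choosing a value with the greatest weight behind it. After an overshoot, double the weight of each set that calculated the right value. Discard sets that cease to fit. By (F1) there are no needless refusals, and by (F2) each answer comes from a minimal fitting set.

At an overshoot the weight added is at most the weight discarded, so the total never exceeds $2^n$. A set that still fits has therefore been doubled at most $n$ times, and so has covered at most $n$ of the questions on which overshoots occurred. By (F3), after $2^{n-d}+n+1$ overshoots no set of size at most $n-d$ fits. There are $B-N\le B-1$ larger sets, and each further overshoot eliminates at least one. □

These bounds meet those of Theorem 2. Let $H(t)=-t\log_2t-(1-t)\log_2(1-t)$. Define $\delta$ and $\delta_0$ in $(0,1/2)$ by

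$$2H(\delta)=1-\delta,\qquad H(\delta_0)=1-\delta_0,$$

so that $\delta\approx0.0949$ and $\delta_0\approx0.2271$. Put

$$\alpha=H(\delta)\approx0.4526,\qquad\beta=\frac1{2+4H'(\delta)}\approx0.067 .$$

**Theorem 5** *As $n\to\infty$, the following hold.*

*(a) $E(n)=\Theta(2^{\alpha n}n^{-\beta})$.*

*(b) Fix $0<\theta<\delta_0$ and let $M=\binom n{\lfloor\theta n\rfloor}$. Among criteria whose expected number of overshoots never exceeds $M$, the least worst-case expected number of needless refusals is $\Theta(2^{(1-\theta)n}/M)$, with constants depending on $\theta$.*

*(c) Among criteria that never refuse needlessly, the least worst-case expected number of overshoots is $2^{(1-\delta_0+o(1))n}$, where $2^{1-\delta_0}\approx1.709$.*

*All three upper bounds are attained by deterministic criteria whose answers are calculated by minimal fitting sets.*

*Proof* If $d\le n/3$, each term of the sum defining $B$ is at least twice the preceding one, so $N\le B\le2N$. In all three parts $d/n$ tends to a constant in $(0,1/3)$. So for large $n$ this estimate applies, and $\lambda$ is bounded.

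(a) Take $d=\lfloor\delta n+2\beta\log_2n\rfloor$. Stirling's formula and a Taylor expansion of $H$ give

$$\log_2N=nH(d/n)-\tfrac12\log_2n+O(1)=\alpha n+\bigl(2\beta H'(\delta)-\tfrac12\bigr)\log_2n+O(1).$$

By the definition of $\beta$, the coefficient of $\log_2n$ is $-\beta$. Also $(n-d)/2=\alpha n-\beta\log_2n+O(1)$. Thus

$$N=\Theta(2^{\alpha n}n^{-\beta}),\qquad2^{n-d}=\Theta(N^2).$$

For large $n$ Theorem 2 applies, and both of its alternatives give $\Omega(N)$ errors. Theorem 4(a) with $L=N$ gives $O(N)$ errors.

(b) Since $0<\theta<1/4$, for large $n$ the ratios of consecutive binomial coefficients near $\lfloor\theta n\rfloor$ lie between 3 and a constant. Since $H(\theta)+\theta<1$, the quantity $2^{(1-\theta)n}/M$ grows exponentially.

For the lower bound take $d=\lfloor\theta n\rfloor+3$. Then $N\ge27M$ and $B=O(M)$. Theorem 2 applies, and its first alternative is excluded because $N/16>M$. Its second alternative is the required bound.

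For the upper bound take $d=\lfloor\theta n\rfloor-3$ and $L=\lceil16\lambda2^{n-d}/M\rceil$. For large $n$ we have $L\ge n\lambda$, and Theorem 4(a) bounds the overshoots by $8M/27+M/2+2\lambda n^2\le M$.

(c) For each fixed $0<\theta<\delta_0$, Theorem 2 with $d=\lfloor\theta n\rfloor$ forces $2^{(H(\theta)+o(1))n}$ overshoots. Letting $\theta$ approach $\delta_0$ gives the lower bound. Theorem 4(b) with $d=\lfloor\delta_0n\rfloor$ gives the upper bound. □

One might suspect that the difficulty comes only from allowing $Y$ to have nearly all the variables as parents. A known bound $k$ on the number of parents does help. The cost is then roughly the square root of the number of settings of the parents.

**Corollary 6** *Suppose it is known that $|A^*|\le k$, where $k$ is sufficiently large and $n\ge2k$. The least worst-case expected number of errors is $\Omega(2^{k/2})$ and $O\bigl(2^{k/2}\sqrt{k\log n}+k^2\log n\bigr)$.*

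*Proof* For the upper bound, let $\Lambda=\ln\sum_{j\le k}\binom nj=O(k\log n)$. Apply Lemma 3 with $K=k$, every $\lambda_j=\Lambda$, and $L=\lceil\Lambda+\sqrt{2^k\Lambda}\rceil$. There are at most $L$ needless refusals and at most $2+8\sqrt{2^k\Lambda}+4(k+1)\Lambda$ overshoots.

For the lower bound, let $d$ be least with $\binom{k+d}d\ge2^{k/2}$. For large $k$ we have $d\le k/2$, since at $d=\lfloor k/2\rfloor$ the coefficient is at least $3^{\lfloor k/2\rfloor}$. We also have $d=\Omega(k)$, since the coefficient is $2^{o(k)}$ when $d=o(k)$. By the minimality of $d$, it follows that $\binom{k+d}d=\Theta(2^{k/2})$.

Run the construction of Theorem 2 on the first $k+d$ variables, holding the others at 0. Its $N$ and $B$ are both $\Theta(2^{k/2})$, and its $2^{n-d}$ is $2^k$. Omit the phase of one set $D\in\mathcal D$, which lowers the bound on overshoots by $1/4$. In the first case of that proof we can now define $f$ as in the second, using the omitted $D$. In either case $f$ depends on at most $k$ variables, and the expected number of errors is $\Omega(2^{k/2})$. □

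Nor is the rate in Theorem 5(a) an artifact of asking about one mechanism at a time. Write $X_{n+1}$ for $Y$. Let a question now be any intervention $\mathbf S:=\mathbf s$, and let its outcome be the whole post-intervention distribution. Each $X_i$ has its own record. This contains the settings of its predecessors that have had positive probability, either actually or under an earlier intervention that left $X_i$ free.

The true structure can calculate the outcome when all the conditional probabilities it needs are available. That is, for each $X_i\notin\mathbf S$, the true parents of $X_i$ must cover every setting of its predecessors that has positive probability under $\mathbf S:=\mathbf s$. A refusal is needless in just this case.

**Corollary 7** *For arbitrary interventions on $n+1$ binary variables in a known causal order, the least worst-case expected number of errors is $\Theta(2^{\alpha n}n^{-\beta})$.*

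*Proof* Interventions on all of $X_1,\dots,X_n$ are a special case, so the lower bound follows from Theorem 5(a).

For the upper bound, give each $X_i$ a local copy of the criterion of Theorem 5(a), with $i-1$ candidate parents. For the boundedly many small $i$, use the cautious criterion. The local bounds remain valid if true entries are added to a record between questions, because (F1)–(F3) remain valid.

Given an intervention, build a joint distribution in causal order. For each $X_i\notin\mathbf S$, consult its local criterion, without updating it, on every setting of the predecessors to which positive probability has been assigned so far. If any consultation ends in refusal, refuse. Otherwise answer with the resulting distribution.

When the outcome is revealed, take the least $i$, if any, whose local criterion refused or gave a wrong value, and one setting on which it did so. The values supplied for all earlier variables were right. So the settings consulted up to and including stage $i$ really have positive probability, and the outcome reveals the true values there. Enter the chosen setting as a question to the local criterion for $X_i$, and update that criterion. Then add all the other revealed entries to the records.

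If the overall answer was wrong, the entered question is a local overshoot. If the overall response was a needless refusal, the true parents of $X_i$ covered the entered question, which is therefore a local overshoot or a local needless refusal. So every error is matched by a distinct local error, and the total is

$$O\Bigl(\sum_{m=1}^n2^{\alpha m}m^{-\beta}\Bigr)=O(2^{\alpha n}n^{-\beta}).\qquad\square$$

Let us return to questions about $Y$. The criteria of Theorem 4 answer from minimal fitting sets, but they choose the set after seeing the question. The usual picture of causal inference has the opposite order: one infers a structure, and then considers what it may be used for.

> **Commitment**: A criterion is *committed* if, before each question, it selects one fitting set, and it refuses unless that set covers the question.

The selected set need not be minimal. It may be chosen at random and replaced after every outcome, and the criterion may impose any further restriction on its use. Even so, commitment forfeits the whole exponential advantage.

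**Theorem 8** *Let $n\ge4$. For every committed criterion there are a system, in which $Y$ is the conjunction of its parents, and a sequence of questions on which the expected number of needless refusals is at least $(2^{n-2}-n+1)/4$.*

*Proof* Write points as $(x_1,x_2,u)$, with $u\in\{0,1\}^{n-2}$. Let $X_1$ and $X_2$ be constantly 0, and let the other $X_i$ be fair coins. Consider two systems, with

$$f_1(x)=x_1x_3\cdots x_n,\qquad f_2(x)=x_2x_3\cdots x_n.$$

They have the same actual distribution, and in both the only minimal substructure is the empty graph.

First ask $(1,1,u)$ for the $n-1$ vectors $u$ with at most one zero. The outcomes agree in the two systems, and only the all-ones point has outcome 1. Comparing it with the other points just asked shows that every fitting set now contains $3,\dots,n$. Comparing it with $(0,0,1,\dots,1)\in Z$ shows that every fitting set contains 1 or 2.

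For each of the remaining $2^{n-2}-n+1$ vectors $u$, toss a fair coin and ask either $(1,0,u)$ or $(0,1,u)$. The outcome is 0 in both systems, so the criterion behaves alike in both. When the question is asked, the only recorded point ending in $u$ is $(0,0,u)$. A fitting set containing 1 therefore fails to cover $(1,0,u)$, which the true parents cover in the second system. Likewise, a fitting set containing 2 fails to cover $(0,1,u)$, which the true parents cover in the first.

The set is selected before the coin is tossed. So with probability at least $1/2$ there is a refusal that is needless in one of the systems. Summing over $u$ and averaging over the two systems gives the bound for one of them. Some fixed sequence of coin tosses attains it. □

The cautious criterion is committed, with the set $\{1,\dots,n\}$, and makes fewer than $2^n$ errors. In the worst case, then, no committed criterion improves on it by more than a constant factor.

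## 4 Conclusion

The pragmatic defense of minimality comes with a restriction on use, and we have measured how far the restriction can be relaxed for binary variables in a known order. It cannot be made to match the power of the true structure, even after a polynomial number of corrections. But the worst-case number of errors can be reduced from about $2^n$ to about $1.368^n$, and no further.

The lower bounds rely on mechanisms that give the same probability at different settings of the parents. If it is known that $f$ has no such ties, $n$ errors suffice for questions about $Y$.[2] Ties are no accident in the present context, however, since every deterministic mechanism with two or more binary parents has them.

> [2] Let $\hat A$ be the set of coordinates on which every two recorded points with equal outcomes agree. Without ties, $A^*\subseteq\hat A$, so answering just when $\hat A$ covers the question never overshoots. At a needless refusal, some recorded point agrees with the question on $A^*$ but not on $\hat A$. The two have equal outcomes, so $\hat A$ shrinks.

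Our upper bounds assume exact outcomes and a known causal order, and the criteria of Theorem 4 examine exponentially many sets. The lower bounds persist when the order is unknown, but we have not determined the optimal rate for arbitrary interventions in that case.

Finally, the results bear on Zhang and Spirtes's thesis that a method for inferring causal structure should be judged together with the use made of its output. Theorems 5 and 8 show that under determinism the order of the two tasks matters as well. Minimal structures suffice for optimal worst-case prediction about $Y$, but choosing among them before the question is known costs an exponential factor.
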